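# Stability and Convergence of Stochastic Gradient Mean-Shift for Arbitrary Distributions and Convex Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Mean-Shift (SG-MS) is the online mode-seeking algorithm of Yuan and Li. Its convergence theorem assumes a smooth objective, weights bounded away from zero, and a gradient that points inward far from the origin. We remove all of these assumptions for convex kernel profiles with bounded weights, a class that includes the Gaussian and Epanechnikov kernels. The samples are independent draws from an arbitrary distribution on $\mathbb R^d$, and the query point must have positive expected weight.

Our main result is a stability bound. Once a positive weight has been recorded, the probability that the smoothed density at the iterate ever falls to $a$ is at most $Ca^\alpha$. For normalized kernels, $C$ and $\alpha$ depend only on the dimension and on the accumulated weight and density at that moment. Almost surely, the iterates are bounded, their density has a positive limit, and the mean-shift vector tends to zero. For the Gaussian kernel, the iterates converge almost surely to a single stationary point with negative semidefinite Hessian.

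## 1. Introduction

Mode-seeking methods cluster data by moving query points uphill on a kernel-smoothed density. For a probability measure $\mu$ on $\mathbb R^d$ and a profile $k$, the expected kernel density is, up to a constant,

$$f(y)=\int K(x-y)\,\mu(dx),\qquad K(z)=k(|z|^2). \tag{1}$$

An empirical measure gives the usual kernel density estimate. A bandwidth matrix can be removed by a linear change of coordinates. With $g=-k'$, put

$$G(y)=\int g(|x-y|^2)\,\mu(dx),\qquad v(y)=\int g(|x-y|^2)(x-y)\,\mu(dx). \tag{2}$$

Batch Mean-Shift (MS) moves $y$ by the mean-shift vector $v(y)/G(y)$. For convex $k$, this never decreases $f$ [5][8], so the iterates stay in a bounded set. Convergence to a point is known under a Łojasiewicz inequality [19].

Yuan and Li [20] introduced SG-MS, which updates the numerator and denominator of MS one sample at a time. Their main convergence result [20, Proposition 1] says that the gradient of $f$ at the iterates tends to zero almost surely. It has five assumptions:

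- $f$ is bounded and of class $C^3$;
- $g$ lies between two positive constants on the domain of interest;
- the update satisfies a second-moment bound;
- outside some ball, the gradient points toward a given mode;
- the update is bounded on a larger ball.

The second assumption fails for compactly supported kernels as soon as a sample can fall outside the window. It also fails for the Gaussian kernel on unbounded data. The fourth fails if there are modes arbitrarily far out.

These assumptions exclude a real difficulty. SG-MS is not an ascent method, and it could drift into regions of vanishing density. The gradient would then tend to zero although no mode is being found.

The later results we know of do not rule this out. The gradient convergence theorem of [1] needs a Lipschitz gradient and does not give bounded iterates. The theorems of [7][17] hold on the event that the iterates are bounded, and the analysis of online EM in [4] assumes stability. The mode estimator of [11] adds a regularization term. For online $k$-means, [6] assumes a density with bounded support and modifies the cumulative learning rate. The stochastic mean-shift methods of [12][18] are different algorithms, which move the points of a finite data set.

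We prove stability for the unmodified algorithm. The standing hypotheses are independent samples from $\mu$, a convex profile that vanishes at infinity and has $g(0)<\infty$, and $G(y_0)>0$. Convexity is the usual hypothesis for batch MS, although it is not among the five above. Nothing is assumed about $\mu$.

1. **Stability.** The lowest density ever visited obeys a power-law tail bound, uniformly over distributions and normalized kernels (Proposition 1).
2. **Convergence.** Almost surely, the iterates are bounded, the density has a positive limit, the learning rate has order $1/n$, and both $v$ and $v/G$ tend to zero along the run (Proposition 2).
3. **Limit points.** The iterates converge almost surely to one point if $d=1$, if $f$ is real analytic, or if $\mu$ has finite support and $k$ is piecewise polynomial (Proposition 3). For the Gaussian kernel, the limit is second-order stationary (Proposition 4).

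The first result is the main contribution. The third uses it together with established techniques, which are credited where they appear.

Section 2 describes and analyzes the algorithm. Section 3 treats the Gaussian kernel, and Section 4 concludes.

## 2. Stochastic Gradient Mean-Shift

### 2.1. Algorithm

Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. SG-MS is the Markov chain $(y_n,S_n)$ given by

$$w_n=g(|X_n-y_{n-1}|^2),\qquad S_n=S_{n-1}+w_n,\qquad y_n=\frac{S_{n-1}y_{n-1}+w_nX_n}{S_n}. \tag{3}$$

The algorithm of [20] starts from a query point $y_0$ and $S_0=0$. We leave the iterate at $y_0$ while $S_n=0$. Thus $G(y_0)>0$ is exactly the condition for the algorithm to start.

### 2.2. Relation to Stochastic Gradient Optimization

Write

$$\zeta_n=w_n(X_n-y_{n-1}),\quad v_n=v(y_n),\quad \xi_n=\zeta_n-v_{n-1},\quad \rho_n=\frac1{S_{n-1}}-\frac1{S_n}.$$

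The $\xi_n$ are martingale differences. When $S_n>0$,

$$y_{n+1}-y_n=\frac{\zeta_{n+1}}{S_{n+1}}=\frac{v_n+\xi_{n+1}}{S_n}-\rho_{n+1}\zeta_{n+1}. \tag{4}$$

By (6) below, $2v=\nabla f$ wherever $f$ is differentiable. So (4) is gradient ascent with a random learning rate and a summable bias.

### 2.3. Approximation Analysis

#### 2.3.1 Preliminaries

We assume throughout that the profile is convex, in the following sense:

> $g:[0,\infty)\to[0,\infty)$ is non-increasing, $0<\int_0^\infty g<\infty$, and $k(t)=\int_t^\infty g$.

The function $g$ may jump and may have compact support. Multiplying $g$ and $S_0$ by a constant does not change the iterates, so we normalize to $g(0)\le1$ and $k(0)\le1$.

Then $tg(t)\le1$. Consequently:

- $|\zeta_n|^2\le w_n\le1$ and $|v|\le 1$;
- $K$ and $f$ take values in $[0,1]$ and are $2$-Lipschitz;
- $f(y)\to0$ as $|y|\to\infty$, by dominated convergence.

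Convexity gives

$$k(t')\ge k(t)-g(t)(t'-t)\qquad(t,t'\ge0). \tag{5}$$

Integrating gives the familiar quadratic minorant [5][8]:

$$f(y+h)\ge f(y)+2v(y)\cdot h-|h|^2. \tag{6}$$

Suppose $S_0=0$ and $G(y_0)>0$. A first positive weight occurs at an almost surely finite time. The iterate then equals that sample, which almost surely lies in the support of $\mu$, where $f>0$. By the strong Markov property, it suffices to prove our almost sure statements for a fixed initial state with

$$S_0\ge s,\qquad f(y_0)\ge b,\qquad\text{where } s,b\in(0,1]. \tag{7}$$

#### 2.3.2 On Stability

In this subsection, constants and the meaning of "large" depend only on $d,s,b$. We assume (7) unless stated otherwise. Define the accumulated profit and its compensator by

$$P_n=\sum_{i=1}^nK(X_i-y_{i-1}),\qquad A_n=\sum_{i=0}^{n-1}f(y_i).$$

We first show that $A_n$ reaches a small multiple of $\log n$. We then show that this growth reinforces itself until it is linear.

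Both stages use one deterministic inequality. It is a form of the aggregated-surrogate bound of incremental EM and stochastic majorization-minimization [13][14], and is related to the "be the leader" inequality [10].

**Lemma 1.** *For every sample path, every $n$ and every $z\in\mathbb R^d$,*

$$\sum_{i=1}^nK(X_i-z)\ \ge\ P_n+S_0|y_0-z|^2-S_n|y_n-z|^2. \tag{8}$$

*Proof.* Since $y_i$ is a weighted mean of $y_{i-1}$ and $X_i$,

$$S_i|y_i-z|^2-S_{i-1}|y_{i-1}-z|^2=w_i|X_i-z|^2-\frac{w_iS_{i-1}}{S_i}|X_i-y_{i-1}|^2.$$

The right side is at least $w_i(|X_i-z|^2-|X_i-y_{i-1}|^2)$. By (5), this is at least $K(X_i-y_{i-1})-K(X_i-z)$. Sum over $i$. ∎

For $a>0$, the set $Z_a=\{f\le a\}$ is closed and nonempty. We measure the distance to it by

$$r_n(a)=\min\{1,\ \sqrt{S_n}\,\operatorname{dist}(y_n,Z_a)\}.$$

Put $\Lambda=2+1/s$ and $\nu=1/(d+3)$.

**Lemma 2.** *Let $y_0$ be arbitrary and $S_0\ge s$. Let $H\ge1$ be an integer with $aH\le1$, and put*

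$$D=\max\{r_0(a)-r_n(a):\ 0\le n\le H,\ S_n\le\Lambda S_0\}.$$

*Then $0\le D\le1$ and $\mathbb ED\le C(aH)^\nu$.*

*Proof.* The bounds $0\le D\le 1$ are immediate. Write $r_n=r_n(a)$ and $\eta=(aH)^\nu\le1$. Let $\mathcal N$ be a maximal $\eta/\sqrt{\Lambda S_0}$-separated subset of $Z_a$. Taking the net inside $Z_a$ ensures $f(z)\le a$ at each net point, however steep $f$ is.

For $z\in\mathcal N$, put

$$\ell_z=\sqrt{S_0}\,|y_0-z|\ge r_0,\qquad W_z=\sum_{i=1}^HK(X_i-z).$$

Since $e^u\le1+2u$ on $[0,1]$,

$$\mathbb E(e^{W_z}-1)\le(1+2a)^H-1\le7aH.$$

Suppose $D>2\eta$. Then $r_n<r_0-2\eta$ for some $n\le H$ with $S_n\le\Lambda S_0$. In particular $r_n<1$. By maximality of the net, some $z\in\mathcal N$ satisfies $\sqrt{S_n}|y_n-z|<r_0-\eta$. Lemma 1 gives

$$W_z\ge\ell_z^2-(r_0-\eta)^2\ge(\ell_z^2-1)_++\eta^2,$$

and hence $e^{W_z}-1\ge\eta^2e^{\ell_z^2-1}$. Markov's inequality and a union bound yield

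$$\mathbb P(D>2\eta)\le7aH\eta^{-2}\sum_{z\in\mathcal N}e^{1-\ell_z^2}.$$

The points $\sqrt{S_0}(z-y_0)$ are $\eta/\sqrt\Lambda$-separated. Each unit cube therefore contains at most $C\eta^{-d}$ of them, and the last sum is at most $C\eta^{-d}$. Thus $\mathbb ED\le2\eta+CaH\eta^{-d-2}=(2+C)\eta$. ∎

**Lemma 3.** *There are $\varepsilon,\alpha_1>0$ such that, for large $m=2^J$, with probability at least $1-Cm^{-\alpha_1}$,*

$$\min_{n\le m}f(y_n)>m^{-2}\qquad\text{and}\qquad A_m\ge\varepsilon\log m.$$

*Proof.* We divide time into epochs. Put $N_0=0$, and let $N_{l+1}$ be the first $n>N_l$ with $S_n\ge2S_{N_l}$ or $n=2N_l+1$. Then

$$N_{l+1}-N_l\le N_l+1,\qquad S_{N_{l+1}}\le2S_{N_l}+1\le\Lambda S_{N_l}.$$

The product $(n+1)S_n$ at least doubles in each epoch. If $N_l<2^J$, then $2^lS_0\le2^J(S_0+2^J)$. For large $J$, this forces $l<3J$.

Let

$$D_l(a)=\max_{N_l\le n\le N_{l+1}}\big(r_{N_l}(a)-r_n(a)\big)\in[0,1].$$

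Lemma 2 and the strong Markov property give

$$\mathbb E[D_l(a)\mid\mathcal F_{N_l}]\le C\big(a(N_l+1)\big)^\nu\quad\text{on }\{a(N_l+1)\le1\}. \tag{9}$$

For $a\le b/2$, the Lipschitz bound gives $r_0(a)\ge r_*:=b\sqrt s/4$. Also, $r_n(a)=0$ when $f(y_n)\le a$. Telescoping over epochs shows that, for $a\le b/2$,

$$\min_{n\le2^j}f(y_n)\le a\quad\Longrightarrow\quad\sum_{l:\,N_l<2^j}D_l(a)\ge r_*. \tag{10}$$

Take $j=J$ and $a=m^{-2}$. By (9), (10) and Markov's inequality, the first assertion fails with probability at most $CJm^{-\nu}$.

For the second assertion, fix $\delta\in(0,b/2]$, to be chosen below. Call $j\ge1$ *bad* if $\min_{n\le2^j}f(y_n)\le\delta2^{-j}$. Let $j_l$ be the least integer $j\ge0$ with $2^j>N_l$, and put

$$D_{l,i}=D_l(\delta2^{-j_l-i}),\qquad Y_l=\sum_{i\ge0}D_{l,i}.$$

By (10), the number $B_J$ of bad indices in $\{1,\dots,J\}$ satisfies

$$r_*B_J\le\sum_{l<3J}Y_l.$$

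By (9), $\mathbb E[D_{l,i}\mid\mathcal F_{N_l}]\le C\delta^\nu2^{-\nu i}$.

Let $\tau=2^{\nu/2}$. Since $D_{l,i}\in[0,1]$, and $\tau^u-1\le u$ on $[0,1]$,

$$\tau^{Y_l}-1=\sum_{i\ge0}\tau^{D_{l,0}+\dots+D_{l,i-1}}(\tau^{D_{l,i}}-1)\le\sum_{i\ge0}\tau^iD_{l,i}.$$

Hence $\mathbb E[\tau^{Y_l}\mid\mathcal F_{N_l}]\le1+C'\delta^\nu$, with $C'$ independent of $\delta$. Choose $\delta$ so that $(1+C'\delta^\nu)^3\le\tau^{r_*/4}$. Each $Y_l$ is $\mathcal F_{N_{l+1}}$-measurable, so successive conditioning gives

$$\mathbb P(B_J\ge J/2)\le\tau^{-r_*J/2}(1+C'\delta^\nu)^{3J}\le\tau^{-r_*J/4}.$$

If $j$ is not bad, then $A_{2^j}-A_{2^{j-1}}\ge\delta/2$. So $B_J<J/2$ implies $A_m\ge\delta J/4\ge(\delta/4)\log m$. Take $\varepsilon=\delta/4$. ∎

**Lemma 4.** *Let $\varepsilon$ be as in Lemma 3. For large $m$, outside an event of probability at most $m^{-\varepsilon/4}+C/m$,*

$$A_m\ge\varepsilon\log m\quad\Longrightarrow\quad\inf_{n\ge m}f(y_n)>m^{-2}.$$

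*Proof.* We need an upper and a lower bound on $P_n$.

Put $\psi(\lambda)=(e^\lambda-1)/\lambda\ge1$ for $\lambda>0$. For fixed $z$,

$$\mathbb E\exp\Big(\lambda\sum_{i\le n}K(X_i-z)\Big)\le\exp\big(\lambda\psi(\lambda)\,nf(z)\big).$$

We have $|y_n-y_0|\le n/s$, and that ball has a $1/n$-net with at most $Cn^{2d}$ points. Moving $z$ by $1/n$ changes each of $\sum_{i\le n}K(X_i-z)$ and $nf(z)$ by at most $2$. Apply Chernoff's bound on the net, and then (8) with $z=y_n$. For each $n\ge2$ and $\lambda>0$, with probability at least $1-Cn^{-2}$,

$$P_n\le\psi(\lambda)\big(nf(y_n)+4\big)+\frac{(2d+2)\log n}{\lambda}. \tag{11}$$

For $\lambda\in(0,1]$ and $u\in[0,1]$, we have $e^{-\lambda u}\le1-(\lambda-\lambda^2/2)u$. So $\exp(-\lambda P_n+(\lambda-\lambda^2/2)A_n)$ is a nonnegative supermartingale. By its maximal inequality, with probability at least $1-e^{-x}$,

$$P_n\ge(1-\lambda/2)A_n-x/\lambda\qquad\text{for all }n. \tag{12}$$

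Set

$$\lambda_*=\frac{16(2d+2)}{\varepsilon},\qquad c=\frac1{16\psi(\lambda_*)},\qquad\beta=\frac c2,\qquad\lambda_n=n^{-\beta/3}.$$

Outside an event of the stated probability, all of the following hold:

- (12) with $\lambda=1$ and $x=(\varepsilon/4)\log m$;
- (11) with $\lambda=\lambda_*$, for $m\le n\le m^2$;
- (11) and (12) at time $n$ with $\lambda=\lambda_n$ and $x=2\log n$, for every $n\ge m^2$.

Assume these inequalities, and assume $A_m\ge\varepsilon\log m$.

*From logarithmic to polynomial growth.* Let $m\le n\le m^2$. Then $P_n\ge A_n/4$, while the last term of (11) is at most $A_n/8$. So $nf(y_n)+4\ge2cA_n$. For large $m$ we have $cA_n\ge4$, and therefore

$$nf(y_n)\ge cA_n\ge4.$$

In particular $f(y_n)\ge4m^{-2}$. Also $A_{n+1}\ge(1+c/n)A_n\ge(1+1/n)^cA_n$. Multiplying these bounds gives $A_{m^2}\ge m^c=(m^2)^\beta$.

*From polynomial to linear growth.* Suppose $n\ge m^2$ and $A_n\ge n^\beta$. Since $\psi(\lambda_n)\le1+\lambda_n$, for large $m$,

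$$(1+\lambda_n)\,nf(y_n)\ge\Big(1-\frac{\lambda_n}2\Big)A_n-\frac{(2d+4)\log n}{\lambda_n}-8\ge(1-\lambda_n)A_n.$$

Thus

$$nf(y_n)\ge(1-2\lambda_n)A_n\ge A_n/2. \tag{13}$$

It follows that $A_{n+1}\ge(1+\beta/n)A_n\ge(n+1)^\beta$. By induction, (13) holds for every $n\ge m^2$. Its first inequality gives

$$\frac{A_{n+1}}{n+1}\ge\Big(1-\frac{2\lambda_n}{n+1}\Big)\frac{A_n}n.$$

For large $m$, the product of these factors over $n\ge m^2$ is at least $1/2$. So for all $n\ge m^2$,

$$f(y_n)\ge\frac{A_n}{2n}\ge\frac{A_{m^2}}{4m^2}\ge\frac{m^c}{4m^2}\ge\frac{2}{m^2}.\qquad∎$$

The last two lemmas give the main result.

**Proposition 1 (stability).** *For every $d\ge1$ and $s,b\in(0,1]$, there are $C,\alpha>0$ with the following property. For every probability measure $\mu$ on $\mathbb R^d$, every normalized convex profile, and every initial state satisfying (7),*

$$\mathbb P\Big(\inf_{n\ge0}f(y_n)\le a\Big)\le Ca^\alpha\qquad\text{for all }a>0.$$

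*Proof.* By Lemmas 3 and 4, there is $\alpha>0$ such that $\mathbb P(\inf_nf(y_n)\le4^{-J})\le C4^{-\alpha J}$ for large $J$. For small $a$, choose $J$ with $4^{-J-1}<a\le4^{-J}$. Enlarging $C$ covers the remaining values of $a$. ∎

The proposition also controls how far the whole trajectory travels. If $|y|>R$, then $f(y)\le k(R^2/4)+\mu\{|x|>R/2\}$. Hence, under (7),

$$\mathbb P\Big(\sup_n|y_n|>R\Big)\le C\big(k(R^2/4)+\mu\{|x|>R/2\}\big)^\alpha.$$

#### 2.3.3 Almost Sure Convergence

Put $R_n=\sum_{i\ge n}|v_i|^2/S_i$.

**Lemma 5.** *If $S_0>0$, then $f(y_n)$ converges almost surely and $\mathbb ER_0<\infty$.*

*Proof.* We have $|y_{n+1}-y_n|^2\le w_{n+1}/S_{n+1}^2\le\rho_{n+1}$. By (4) and (6),

$$f(y_{n+1})-f(y_n)\ge\frac{2|v_n|^2}{S_n}+\frac{2v_n\cdot\xi_{n+1}}{S_n}-3\rho_{n+1}. \tag{14}$$

So $f(y_n)-3/S_n$ is a bounded submartingale, and it converges. The monotone sequence $1/S_n$ converges as well. Taking expectations and summing (14) gives $2\mathbb ER_0\le1+3/S_0$. ∎

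The usual passage from Lemma 5 to $v_n\to0$ needs continuity of $v$. This fails, for example, for the Epanechnikov kernel on a finite data set. We use cyclic monotonicity of subgradients [16] instead.

**Lemma 6.** *For each $\epsilon\in(0,1]$ there is $c_\epsilon>0$ such that $\mathbb ER_0\ge c_\epsilon$ for every initial state with $S_0>0$ and $|v_0|\ge\epsilon$.*

*Proof.* Put $\gamma=1/S_0$ and $h_i=y_i-y_{i-1}$. Then $|h_i|\le\gamma$ and $|h_i-\gamma\zeta_i|\le i\gamma^2$. Sum (6) around the loop $y_0,y_1,\dots,y_j,y_0$ to get

$$v_j\cdot\sum_{i=1}^jh_i\ge\sum_{i=1}^jv_{i-1}\cdot h_i-\gamma^2j^2.$$

Replacing $h_i$ by $\gamma\zeta_i$ and dividing by $\gamma$ gives

$$v_j\cdot\sum_{i=1}^j\zeta_i\ge\sum_{i=1}^jv_{i-1}\cdot\zeta_i-3\gamma j^2.$$

Let $U_j=\sum_{i<j}\mathbb E|v_i|^2$, so $U_j\ge\epsilon^2$ for $j\ge1$. The right side above has expectation $U_j-3\gamma j^2$. Writing $\zeta_i=v_{i-1}+\xi_i$ shows that $\sum_{i\le j}\zeta_i$ has $L^2$ norm at most $\sqrt{jU_j}+\sqrt j$. By the Cauchy–Schwarz inequality,

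$$U_{j+1}-U_j\ge\delta_j:=\frac{\chi_jU_j^2}{j(1+\sqrt{U_j})^2},\qquad\chi_j=\Big(1-\frac{3\gamma j^2}{U_j}\Big)_+^2.$$

The function $\Phi(u)=\log u-4u^{-1/2}-u^{-1}$ has derivative $(1+\sqrt u)^2/u^2$. Since $\delta_j\le U_j/j$,

$$\Phi(U_{j+1})-\Phi(U_j)\ge\frac{(1+\sqrt{U_j})^2\,\delta_j}{U_j(U_j+\delta_j)}\ge\frac{\chi_j}{j+1}\ge\frac1{j+1}-\frac{6\gamma j}{U_j}.$$

Put $c=e^{\Phi(\epsilon^2)-2}\le\epsilon^2$ and $J=\lceil c/(6\gamma)\rceil$. We claim that $U_j\ge cj$ for $1\le j\le J$. This holds for $j=1$. If it holds for all smaller indices, then

$$\log U_j\ge\Phi(U_j)\ge\Phi(\epsilon^2)+(\log j-1)-\frac{6\gamma(j-1)}c\ge\log(cj),$$

which proves the claim.

For $i<J$ we have $S_i\le1/\gamma+J-1\le2/\gamma$. Hence $\mathbb ER_0\ge\gamma U_J/2\ge c^2/12$. ∎

**Proposition 2 (convergence).** *Let $\mu$ be any probability measure on $\mathbb R^d$, let the profile be convex as in Section 2.3.1, and run SG-MS from $S_0=0$ and a point with $G(y_0)>0$. Almost surely:*

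1. *$f(y_n)$ converges to a limit $f_\infty>0$, and $(y_n)$ is bounded;*
2. *$\liminf G(y_n)>0$, and $0<\liminf S_n/n\le\limsup S_n/n<\infty$;*
3. *$v(y_n)\to0$ and $v(y_n)/G(y_n)\to0$.*

*Proof.* Reduce to (7). By Proposition 1, $f_*:=\inf_nf(y_n)>0$ almost surely. Since $f$ vanishes at infinity, Lemma 5 gives the first assertion.

Choose $t_0$ with $k(t_0)=f_*/2$. Then $g(t_0)>0$, and

$$f_*\le f(y_n)\le f_*/2+\mu\{x:|x-y_n|^2\le t_0\}.$$

Therefore $G(y_n)\ge g(t_0)f_*/2$ for all $n$. The martingale $S_n-S_0-\sum_{i<n}G(y_i)$ has bounded increments, so it is $o(n)$ almost surely. Together with $w_n\le1$, this gives the second assertion.

By Lemma 5, $\mathbb E[R_n\mid\mathcal F_n]$ is a nonnegative supermartingale whose expectation tends to zero. It therefore tends to zero almost surely. By Lemma 6 and the Markov property, it is at least $c_\epsilon$ whenever $|v_n|\ge\epsilon$. So $v_n\to0$, and the lower bound on $G(y_n)$ finishes the proof. ∎

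If $g$ is continuous or $\mu$ has a density, then $v$ is continuous by dominated convergence. In that case (6) shows that $f\in C^1$ with $\nabla f=2v$. Every limit point of SG-MS is then a stationary point of positive density.

#### 2.3.4 On Limit Points

We use the Łojasiewicz inequality in the following form [2, Theorem 3.1]. Let $f$ be real analytic, or continuous and semialgebraic. Then each $y^*$ has a neighborhood, and constants $C>0$ and $\vartheta\in(0,1)$, such that

$$|f(y)-f(y^*)|^\vartheta\le C|p|$$

for every $y$ in that neighborhood and every Fréchet subgradient $p$ of $f$ at $y$. By (6), $p=2v(y)$ is such a subgradient. The use of this inequality below follows the approach of [7][17][19].

**Proposition 3.** *In the setting of Proposition 2, $y_n$ converges almost surely in each of the following cases:*

- *(a) $d=1$;*
- *(b) $f$ is real analytic;*
- *(c) $\mu$ has finite support and $k$ is piecewise polynomial with finitely many pieces.*

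*Proof.* Reduce to (7). Constants in this proof may depend on the sample path.

By Proposition 2, $\sum n^{2/3}/S_n^2<\infty$ almost surely. The martingales $\sum\xi_{n+1}/S_n$ and $\sum n^{1/3}v_n\cdot\xi_{n+1}/S_n$ thus have finite predictable quadratic variation, and they converge. By (4),

$$\sum_n\big(y_{n+1}-y_n-v_n/S_n\big)\quad\text{converges}. \tag{15}$$

Summation by parts gives $\sum_{i\ge n}v_i\cdot\xi_{i+1}/S_i=O(n^{-1/3})$. Summing (14) from $n$ onward then yields

$$R_n\le|f_\infty-f(y_n)|+O(n^{-1/3}). \tag{16}$$

In case (a), the steps tend to zero, so the limit points form a compact interval. Suppose it has positive length. Then $f=f_\infty$ on it, so $v=0$ in its interior. By (15), the iterates cannot cross its middle third infinitely often. This is a contradiction.

In case (c), $f$ is continuous and semialgebraic. So in both (b) and (c), we can cover the compact limit set by finitely many Łojasiewicz neighborhoods. For some $\vartheta\in(0,1)$ and all large $n$, this gives $|f(y_n)-f_\infty|^\vartheta\le C|v_n|$.

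With $e_n=n^{-\vartheta/3}$, (16) implies $R_n^\vartheta\le C(|v_n|+e_n)$. If $R_n=0$, all later $v_i$ vanish. Otherwise, by concavity,

$$R_n^{1-\vartheta}-R_{n+1}^{1-\vartheta}\ge\frac{(1-\vartheta)|v_n|^2}{R_n^\vartheta S_n}\ge\frac{c\,|v_n|^2}{(|v_n|+e_n)S_n}\ge\frac{c\,(|v_n|-e_n)}{S_n}.$$

Since $\sum e_n/S_n<\infty$, we obtain $\sum|v_n|/S_n<\infty$. Now (15) shows that $y_n$ converges. ∎

### 2.4. Three Examples

All three examples have $d=1$.

**The tail in Proposition 1 cannot in general be smaller than a power.** Take the Epanechnikov weight $g=\mathbf 1_{[0,1)}$, the state $(y_0,S_0)=(0,1)$, and $\mu=(1-a)\delta_{-3/4}+a\delta_{3/4}$. Then $f(y_0)=7/16$ for every $a\in(0,1)$. With probability $a$ we have $y_1=3/8$, and then $f(y_1)\le a$. So $\alpha\le1$ for $(d,s,b)=(1,1,7/16)$.

**Convexity cannot simply be dropped from Proposition 2.** Let $g=1/2$ on $[0,1)$, $g=1$ on $[1,4]$, and $g=0$ elsewhere. Let $\mu$ be uniform on $\{-1,1\}$, and let $y_0=0$. The iterates stay in $[-1,1]$, and $|v(y)|=(1+3|y|)/4$ for $0<|y|\le1$. No two consecutive iterates are zero. Hence $v(y_n)$ does not tend to zero on any run.

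**A limit need not be a mode.** Take $g=\mathbf 1_{[0,1)}$, $\mu$ uniform on $\{-1,0,1\}$, and $y_0=0$. Then $y_n=0$ for all $n$. But $f(y)=(1+2|y|-2y^2)/3$ near zero, so the limit is a strict local minimum.

## 3. Application to Gaussian Mean-Shift

Let $k(t)=g(t)=e^{-t}$, the kernel used for clustering in [20]. Then $G=f>0$, so every query point is admissible.

Avoidance of unstable equilibria by stochastic approximation goes back to [3][15]. Since stationary points of $f$ need not be isolated, we give a direct proof. It couples two runs, an idea used in [9].

**Proposition 4.** *For the Gaussian kernel, every probability measure $\mu$ and every query point, SG-MS converges almost surely to a point $y_\infty$ with*

$$\nabla f(y_\infty)=0,\qquad\nabla^2f(y_\infty)\preceq0.$$

*In particular, $y_\infty$ is a strict mode whenever its Hessian is nonsingular.*

*Proof.* For complex $z$, we have $|e^{-z\cdot z}|\le e^{|\operatorname{Im}z|^2}$. So $f$ extends to an entire function, and Propositions 2 and 3 give convergence to a stationary point. The martingale strong law also gives

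$$\theta_n:=(y_n,S_n/n)\to(y_\infty,f(y_\infty)).$$

Fix a stationary point $y^*$ whose Hessian has a positive eigenvalue, and put $\theta^*=(y^*,f(y^*))$. We will find an open ball $B$ around $\theta^*$ and $p>0$ such that the chain, started anywhere in $B$ at any large time, leaves $B$ with probability at least $p/4$. By Lévy's zero–one law, it then almost surely does not stay in $B$ from some time on. Countably many such balls cover all such $\theta^*$, which proves the proposition.

*Linearization.* With $w=e^{-|x-y|^2}$, the recursion is

$$\theta_{n+1}=\theta_n+\frac{F_n(\theta_n,X_{n+1})}{n+1},\qquad F_n((y,\sigma),x)=\Big(\frac{(n+1)w(x-y)}{n\sigma+w},\ w-\sigma\Big).$$

Near $\theta^*$, and uniformly in $x$, $F_n$ converges in $C^1$ to $F=(w(x-y)/\sigma,\ w-\sigma)$. There $F$ and its first two derivatives in $\theta$ are uniformly bounded. Moreover $\mathbb EF(\theta^*,X)=0$, and

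$$M:=\mathbb E\,D_\theta F(\theta^*,X)=\operatorname{diag}\Big(\frac{\nabla^2f(y^*)}{2f(y^*)},\ -1\Big).$$

Let $\lambda>0$ be the largest eigenvalue of the symmetric matrix $M$. Let $\Pi$ be the orthogonal projection onto its eigenspace, and let $\omega>0$ be the gap to the next eigenvalue.

For a unit eigenvector $(e,0)$ in that space,

$$0<e^T\nabla^2f(y^*)e=\mathbb E\big[w\,\big(4(e\cdot(X-y^*))^2-2\big)\big].$$

So $e\cdot(X-y^*)\ne0$ with positive probability. The mean-zero vector $\Pi F(\theta^*,X)$ is therefore not almost surely constant.

*Coupling.* Start two copies at the same point of $B$ at time $N-1$. Give them independent samples at time $N$ and common samples afterward. Let $\Delta_n$ be their difference. When it is nonzero, put $u_n=\Delta_n/|\Delta_n|$ and $q_n=|\Pi u_n|^2$.

By the previous paragraph and boundedness of $F$, there are $p>0$ and $\kappa\in(0,1/6]$ such that

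$$\mathbb P(\Delta_N\ne0,\ q_N\ge3\kappa)\ge p$$

for all sufficiently small $B$ and large $N$. Condition on this event. Let $T\ge N$ be the first time at which a copy is outside $B$ or $q_n<\kappa$.

For $N\le n<T$, integrating $D_\theta F_n$ along the segment between the copies gives

$$\Delta_{n+1}=\Big(I+\frac{M_{n+1}}{n+1}\Big)\Delta_n.$$

The matrices $M_{n+1}$ are uniformly bounded, so $\Delta_{n+1}\neq0$ if $N$ is large. Take $B$ small and $N$ large enough that their conditional means are within $\epsilon=\kappa\min(\omega,\lambda)/2$ of $M$. Taylor expansion gives, with uniform remainders,

$$q_{n+1}-q_n=\frac2{n+1}(\Pi u_n-q_nu_n)\cdot M_{n+1}u_n+O(n^{-2}), \tag{17}$$

$$\log\frac{|\Pi\Delta_{n+1}|}{|\Pi\Delta_n|}=\frac{\Pi u_n\cdot M_{n+1}u_n}{(n+1)\,q_n}+O(n^{-2}). \tag{18}$$

The inner product in (17) has conditional mean at least $\omega q_n(1-q_n)-\epsilon$. This is nonnegative when $\kappa\le q_n\le3\kappa$. The main term in (18) has conditional mean at least $\lambda/(2(n+1))$. The martingale parts of both main terms, stopped at $T$, have total variance $O(1/N)$.

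*Exit.* By Doob's inequality, for large $N$ the martingale part of (17) stays within $\kappa/4$ of zero with probability at least $1/2$. Work on this event.

Suppose $T<\infty$ and $q_T<\kappa$. Sum (17) from the last earlier time at which $q_n\ge3\kappa$. The first step and the remainders contribute $O(1/N)$, and all later drifts are nonnegative. This gives $q_T\ge3\kappa-\kappa/2-O(1/N)>\kappa$, a contradiction.

If $T=\infty$, then (18) gives $|\Pi\Delta_n|\to\infty$ almost surely. This is impossible while both copies stay in $B$.

Hence at least one copy leaves $B$ with overall probability at least $p/2$. The copies have the same law, so each leaves with probability at least $p/4$. ∎

## 4. Conclusion and Future Work

With independent samples and a convex profile with bounded weights, SG-MS needs no projection, regularization or assumption on the data distribution. Once started, it almost surely stays where the density is bounded below, and its mean-shift vector tends to zero. Proposition 1 thus plays the role that the ascent property plays for batch MS.

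Three questions are not settled here. The exponent $\alpha$ produced by our proof is small, and its best value is undetermined. For $d\ge2$, we prove convergence to a single point only in cases (b) and (c) of Proposition 3. For the Gaussian kernel, we do not exclude limits that have a singular Hessian and are not modes.
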